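# Online Convex Optimization with Ramp Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with ramp constraints when the algorithm has no lookahead and observes only the cost it incurs. The costs are convex, bounded, Lipschitz and fixed in advance. The action set has diameter at most one, the tightest ramp limit is $1/\tau$, and the benchmark is the best offline trajectory of length at most $P$, where $P$ is known. For every fixed dimension, we show that the optimal worst-case competitive difference over $T$ rounds is**

$$\min\Big\{T,\ \sqrt{\tau(1+P)T}+P^{1/3}T^{2/3}\Big\},$$

**up to a factor $(T/\tau)^{o(1)}$, which is polylogarithmic when $P=0$. The lower bound holds for all randomized algorithms, already in one dimension with symmetric ramp limits. The upper bound is attained by an algorithm that never violates a ramp constraint, but we do not claim that it is computationally efficient. As a consequence, for $1\le P\le T$ the optimal rate with switching costs in place of ramp constraints is $P^{1/3}T^{2/3+o(1)}$.**

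## I. Introduction

In online convex optimization (OCO), a learner picks an action $x_t$ from a convex set in each of $T$ rounds and is charged $c_t(x_t)$ for a convex function $c_t$. When the action is the output of a physical device, such as a generator, it can change only by a limited amount per round. Badiei, Li and Wierman [1] introduced these *ramp constraints* into OCO and asked how closely an online algorithm can approach the offline optimal trajectory.

Their algorithm is given the current cost function and a window of future ones, a model they describe as optimistic. In many systems even the current cost function is unavailable. The operator chooses a set point, reads a meter, and learns nothing else. This is *bandit feedback*.

Ramp constraints interact badly with bandit feedback. To learn anything, the algorithm must compare different actions. It cannot do so quickly, the costs change while it travels, and it pays for every point along the way. Closely related problems are known to be hard: in adversarial bandits with switching costs, and in adversarial deterministic Markov decision processes with bandit feedback, the optimal regret is of order $T^{2/3}$ instead of $\sqrt T$ [13], [14].

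In this paper, we ask how much ramping capability is needed to compete with a moving offline solution when nothing is known about the costs beyond the values paid.

**Contributions of this paper:** We determine the optimal competitive difference up to a subpolynomial factor, for bounded Lipschitz convex costs that are fixed in advance, in any fixed dimension. Let $1/\tau$ be the tightest ramp limit and $P$ a known bound on the length of the offline trajectory. The rate is

$$\mathcal R\triangleq\min\Big\{T,\ \sqrt{\tau(1+P)T}+P^{1/3}T^{2/3}\Big\}. \tag{1}$$

Theorem 1 gives an algorithm, and Theorem 3 gives a lower bound for all algorithms. Three consequences follow.

1. Against a static benchmark the rate is $\sqrt{\tau T}$, up to logarithms. With convex costs, a fixed hard limit on movement therefore does not create a $T^{2/3}$ barrier.
2. If the algorithm can ramp $s$ times faster than the offline solution, where $1\le s\le\tau^2$, the optimal long-run excess cost per round is $s^{-1/2+o(1)}$ (Corollary 2).
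3. For $1\le P\le T$, ramp constraints with $\tau\le(T/P)^{1/3}$ cost only a subpolynomial factor. The same is true of switching costs (Corollary 1).

The main technical ingredient is a multi-scale inequality for random convex functions (Lemma 3). Informally, it says that the fine details of the offline trajectory, which change often, can be learned from short and therefore fast experiments. This holds even when the coarse position of that trajectory is unknown.

**Related literature:** Work on ramp constraints after [1] includes competitive algorithms based on uncertainty sets [2] and perturbation analyses of constrained predictive control [3]. With gradient feedback, moving benchmarks go back to [4], and hard movement budgets are studied in [5]. All of these use more than bandit feedback.

Bandit convex optimization without movement limits is treated in [6]. Regret of order $\sqrt T$, up to logarithms, was proved in one dimension in [7] and in general in [8]. See [9], [10] for the dependence on dimension. Moving benchmarks are considered in [11], [12]. The term $P^{1/3}T^{2/3}$ already appears in the unconstrained upper bound of [12], and we claim no novelty for it.

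Bandits with restricted movement have been studied with switching or metric movement costs [13], [15], on graphs with stochastic rewards [16], and with linear rewards under sliding-window constraints, which include ramp limits [17]. To our knowledge, the optimal rate for adversarial convex costs under ramp constraints was not known even for $P=0$.

We borrow several tools. Dithering comes from extremum seeking [18], comparisons of two points from [19], and the use of alternating learners to absorb a delay from [20]. The passage through a Bayesian problem follows [21], [7], and we use the exploration theorem of [8] as a black box. Mutual information is chained across scales in [22] and, for linear bandits, in [23]. The noise in our lower bound adapts the multi-scale random walk of [13].

## II. Problem Formulation

The action set $\mathscr X\subset\mathbb R^N$ is compact and convex, with Euclidean diameter at most one. By passing to its affine hull, we may assume that it has nonempty interior. Let $\mathscr C$ be the class of convex, $1$-Lipschitz functions from $\mathscr X$ to $[0,1]$.

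An unknown sequence $c_1,\dots,c_T\in\mathscr C$ is fixed before play begins. Starting from a given $x_0\in\mathscr X$, the algorithm chooses $x_t\in\mathscr X$ subject to

$$-\underline X^i\le x_t^i-x_{t-1}^i\le\bar X^i,\qquad i\in[N], \tag{2}$$

and then observes the number $c_t(x_t)$. It may randomize, but (2) must hold for every sequence of observations and coin flips. The ramp limits are positive, and $\tau\ge1$ is defined by

$$1/\tau\triangleq\min\{1,\underline X^1,\bar X^1,\dots,\underline X^N,\bar X^N\}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes universal constants whose value may change from line to line. We also set

$$M\triangleq\max\{2,\lceil T/\tau\rceil\},\qquad \ell\triangleq\lfloor\log_2M\rfloor+1 .$$

### A. Performance measures

The online cost is $C_{\text{online}}=\sum_tc_t(x_t)$. The *length* of a sequence $(u_t)$ is $\sum_{t\ge2}\|u_t-u_{t-1}\|$. Let $C_{\text{offline}}(P)$ be the minimum of $\sum_tc_t(u_t)$ over sequences in $\mathscr X$ of length at most $P$.

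**Definition 1.** *The competitive difference of an algorithm is*

$$\beta_T(P)\triangleq\sup_{c_1,\dots,c_T\in\mathscr C}\big(\mathbb E\,C_{\text{online}}-C_{\text{offline}}(P)\big).$$

This quantity is also called dynamic regret, and $\beta_T(0)$ is the usual regret. The algorithm may depend on $T$ and $P$. Section V treats a benchmark that has its own ramp constraints, as in [1].

## III. An Online Algorithm

Suppose that we wish to compare two actions $a$ and $b$. In $\tau$ rounds we can alternate between them about $\min\{\tau,1/\|a-b\|\}$ times, so nearby actions can be compared more accurately than distant ones. The following game isolates this effect.

**Definition 2.** *In the comparison game, a selector plays $n$ rounds. In round $j$ it picks $a,b\in\mathscr X$, pays $(f_j(a)+f_j(b))/2$, and observes a fresh sample $Y$ from a law that depends on $(j,a,b)$. The functions $f_j\in\mathscr C$ and the laws are unknown and fixed in advance. Each law is supported on a known finite set and satisfies*

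$$\mathbb EY=f_j(a)-f_j(b),\qquad \mathbb EY^2\le700\,\big(\|a-b\|+1/\tau\big). \tag{3}$$

*The regret of the selector is the supremum of its expected total payment minus $\sum_jf_j(v_j)$, over all such functions and laws and all sequences $(v_j)$ in $\mathscr X$ of length at most $P$.*

### A. Defining Dithered Handover Control (DHC)

DHC converts a selector into an algorithm that obeys (2). Let $B=\lceil2\tau\rceil$ and $L=2\ell B$. *Frame* $m\ge1$ consists of the times $(m-1)L+1,\dots,mL$, and is divided into $2\ell$ *blocks* of $B$ steps. *Trial* $m$ occupies frames $m$ and $m+1$.

Two independent copies of the selector handle the odd and the even trials. At the start of frame $m$, the appropriate copy picks a pair $(a_m,b_m)$.

*1) Dither:* Let $h_m=\max\{1,\lceil B\|a_m-b_m\|\rceil\}$, and draw fresh independent fair signs $\sigma_0,\sigma_1,\dots$. At the knot $(m-1)L+ih_m$, the path $z^m$ equals $a_m$ if $\sigma_i=1$ and $b_m$ otherwise. It is linear between knots. We set $z^0\equiv a_0=b_0=x_0$.

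*2) Handover:* Independently draw a block index $S_m\in[2\ell]$ with

$$\Pr(S_m=i)\ \propto\ 2^{\min\{i,\,2\ell+1-i\}}. \tag{4}$$

In frame $m$, let $\lambda_t$ equal $0$ before block $S_m$, equal $j/B$ at the $j$th step of that block, and equal $1$ afterwards. DHC plays

$$x_t=(1-\lambda_t)z_t^{m-1}+\lambda_tz_t^m. \tag{5}$$

*3) Report:* Let $w_m(t)$ be the expected coefficient of $z^m_t$ in (5). It equals $\mathbb E\lambda_t$ in frame $m$, equals $1-\mathbb E\lambda_t$ in frame $m+1$, and vanishes elsewhere.

Let $J_m$ be the set of times strictly between the handover blocks of frames $m$ and $m+1$, and let $o_m(t)=\Pr(t\in J_m)$. On $J_m$ we have $x_t=z_t^m$.

After each observation, draw a bit $\hat c_t$ with mean $c_t(x_t)$. At the end of frame $m+1$, the selector receives

$$Y_m=\frac2L\sum_{t\in J_m}\frac{w_m(t)}{o_m(t)}\big(\sigma_{i(t)}+\sigma_{i(t)+1}\big)\hat c_t, \tag{6}$$

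where $i(t)$ is the index of the last knot strictly before $t$.

The handover time is random so that the costs cannot behave differently during travel than during observation without being detected.

### B. Analyzing Dithered Handover Control (DHC)

**Theorem 1.** *DHC always satisfies $\|x_t-x_{t-1}\|\le1/\tau$, and hence (2). For every $P\ge0$ and every integer $K\ge1$, there is a selector with which*

$$\beta_T(P)\le(N\ell)^{CK}\Big(\sqrt{\tau T\,(1+PM^{1/K})}+P^{1/3}T^{2/3}\Big). \tag{7}$$

We make three remarks.

First, $K$ is the number of spatial scales used by the selector. For $P=0$, the choice $K=1$ gives $(N\ell)^C\sqrt{\tau T}$. In general, the choice $K=\lceil\sqrt{\log M/\log(N\ell)}\,\rceil$ and the trivial bound $\beta_T(P)\le T$ give

$$\beta_T(P)\le(N\ell)^C\exp\Big(C\sqrt{\log M\cdot\log(N\ell)}\Big)\,\mathcal R. \tag{8}$$

The factor in front of $\mathcal R$ is $M^{o(1)}$ when $N$ is fixed, and more generally when $N=M^{o(1)}$.

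Second, the form of the bound is specific to bandit feedback. If gradients are observed, gradient descent [4] with step size $\min\{1/\tau,\sqrt{(1+P)/T}\}$ obeys (2) and achieves $O(\sqrt{(1+P)T}+\tau(1+P))$. There the ramp limit contributes an additive term, whereas in (1) it multiplies $\sqrt{(1+P)T}$ by $\sqrt\tau$.

Third, (7) does not follow from its static case by restarting. Restarting every $H$ rounds gives a bound of order $T\sqrt{\tau/H}+HP$, which is at best $(\tau P)^{1/3}T^{2/3}$. The improvement comes from the next theorem, which uses the dependence of the noise in (3) on distance.

**Theorem 2.** *Let $n\le M$ and $\delta\in[1/M,1]$, and let $K\ge1$ be an integer. In the comparison game, some selector has regret at most*

$$n\delta+(N\ell)^{CK}\sqrt{n\Big(1+PM^{1/K}+\frac P{\tau\delta}\Big)}.$$

The intuition is as follows. Describing a trajectory of length $P$ to accuracy $r$ takes about $P/r$ bits. A comparison at distance $r\ge1/\tau$ has variance about $r$. The product of the two does not depend on $r$, so each of these scales should cost the same.

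The difficulty is that the selector does not know where to place a short comparison. Lemma 3 in the Appendix resolves this. The selector itself is obtained from the minimax theorem, and we give no bound on its running time.

### C. Beyond Ramp Constraints

In smoothed OCO, the constraint (2) is removed and $\sum_t\|x_t-x_{t-1}\|$ is added to the online cost. An algorithm for that problem is free to impose a ramp constraint on itself.

**Corollary 1.** *Fix $N$ and let $1\le P\le T$. In smoothed OCO with bandit feedback, some algorithm has competitive difference at most $P^{1/3}T^{2/3+o(1)}$ with respect to $C_{\text{offline}}(P)$. On $\mathscr X=[0,1]$, every algorithm has competitive difference $\Omega(P^{1/3}T^{2/3})$.*

*Proof.* Run DHC with $\tau=(T/P)^{1/3}$. Its switching cost is at most $T/\tau=P^{1/3}T^{2/3}$, and (8) bounds the remaining cost. The lower bound is the last assertion of Theorem 3 below. ∎

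For comparison, restarting an algorithm with static regret $T^{2/3}$ gives only $P^{1/4}T^{3/4}$.

## IV. A General Lower Bound

We now show that no algorithm improves on (1) by more than a constant factor. The result holds even if the offline trajectory must itself obey a ramp constraint.

**Theorem 3.** *Let $\mathscr X=[0,1]$ and $\bar X^1=\underline X^1=1/\tau$. For every $T\ge1$, $P\ge0$ and every randomized algorithm, there are costs in $\mathscr C$ and a sequence $(u_t)$ in $\mathscr X$ with $|u_t-u_{t-1}|\le P/T$ for $t\ge2$, such that*

$$\mathbb E\,C_{\text{online}}-\sum_tc_t(u_t)\ge\mathcal R/C .$$

*If $T^{-1/2}\le P\le T$, the lower bound $P^{1/3}T^{2/3}/C$ holds even for algorithms that ignore (2).*

The instances extend to every dimension by halving the interval and adding short dummy coordinates.

The proof hides a small slope under an offset that does not depend on the action. The offset fluctuates on every time scale up to $\tau$, with smaller amplitudes on shorter scales. A ramp-limited algorithm then gains only as much information in $\tau$ rounds as it would from a constant number of noisy samples.

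## V. A Case Study: Economic Dispatch

Consider the dispatch problem of [1], where the cost is a quadratic generation cost plus a quadratic penalty for imbalance. Suppose that the coefficients and the demand are bounded, unknown and time varying, and that only the total cost is metered. After normalization, these costs belong to $\mathscr C$.

Let all ramp limits of the algorithm equal $1/\tau$. As the benchmark, take the best offline schedule with ramp limits $1/(s\tau)$ and an arbitrary starting point. The parameter $s\ge1$ measures the spare ramping capability of the algorithm.

**Corollary 2.** *Fix $N$ and let $T\ge s\tau$. For costs in $\mathscr C$, some algorithm has expected excess cost per round at most*

$$s^{o(1)}\big(s^{-1/2}+(s\tau)^{-1/3}\big)$$

*against this benchmark, where the factor $s^{o(1)}$ does not depend on $T$ or $\tau$. On $\mathscr X=[0,1]$, the worst-case excess cost per round of every algorithm is $\Omega(s^{-1/2}+(s\tau)^{-1/3})$.*

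*Proof.* Restart DHC from its current action every $\lceil s\tau\rceil$ rounds, padding the last run with zero costs. In each run the benchmark has length at most $\sqrt N$, and $M\le s+2$. Now sum (8) over the at most $2T/\lceil s\tau\rceil$ runs. For the lower bound, use Theorem 3 with $P=T/(s\tau)$. ∎

Spare ramping capability therefore reduces the excess cost like $s^{-1/2}$ until $s$ reaches $\tau^2$. Beyond that point, the rate is that of an algorithm with no ramp limit. The upper bound applies to the dispatch costs above. The lower bound concerns the whole class $\mathscr C$, and special families may be easier.

## VI. Conclusion

We have determined, up to subpolynomial factors in fixed dimension, the optimal competitive difference for OCO with ramp constraints and bandit feedback. The result assumes bounded Lipschitz costs that are fixed in advance and a known bound on the length of the offline trajectory.

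Several questions remain. The subpolynomial factor arises because Lemma 3 loses a polylogarithmic factor at each scale, and it may be possible to avoid this compounding. It would also be valuable to find an efficient selector, to determine the dependence on $N$, and to treat costs that react to the algorithm's past actions.

## VII. Appendix

### A. Proof of Theorem 1

We use Theorem 2, which is proved in the next subsection.

*1) Feasibility:* Each path $z^m$ stays in $\mathscr X$ and moves by at most $1/B$ per step. Formula (5) for frame $m$ also holds at time $(m-1)L$, with $\lambda=0$. The weight $\lambda_t$ then changes by at most $1/B$ per step, and $\mathscr X$ has diameter at most one. Hence $x_t\in\mathscr X$ and $\|x_t-x_{t-1}\|\le2/B\le1/\tau$.

*2) The reports form a comparison game:* Set $c_t\equiv0$ for $t>T$, and let $n=\lceil T/(2L)\rceil\le M$. Each copy of the selector plays $n$ trials. For $m\ge1$, we claim that

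$$w_m(t)\le3\,o_m(t)\ \text{ if }o_m(t)>0,\qquad w_m(t)\le1/M\ \text{ if }o_m(t)=0. \tag{9}$$

In block $i$ of frame $m$ we have $w_m(t)\le\Pr(S_m\le i)$ and $o_m(t)=\Pr(S_m<i)$. For $i\ge2$, (4) gives $\Pr(S_m=i)\le2\Pr(S_m=i-1)$, which proves the first inequality. For $i=1$ we have $\Pr(S_m=1)=1/(2^{\ell+1}-2)\le1/M$. Frame $m+1$ is symmetric, so (9) holds.

Since $\sum_tw_m(t)=L$, the function

$$f_m\triangleq\frac1L\sum_{t:\,o_m(t)>0}w_m(t)\,c_t$$

belongs to $\mathscr C$. It does not depend on the randomness of the algorithm.

The report $Y_m$ depends only on $(a_m,b_m)$, on $S_m$ and $S_{m+1}$, and on the signs and bits of trial $m$. The earlier trials of the same parity involve only $S_1,\dots,S_{m-1}$ and their own signs and bits. Thus, given the pair $(a,b)=(a_m,b_m)$, the report is a fresh sample. By (6), it lies in a finite set that does not depend on the costs.

Condition on the pair and on $S_m,S_{m+1}$. For $t\in J_m$, the two signs in (6) are both $1$ with probability $1/4$, in which case $x_t=a$. They are both $-1$ with probability $1/4$, in which case $x_t=b$. Otherwise their sum is zero. Therefore

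$$\mathbb E\big[2(\sigma_{i(t)}+\sigma_{i(t)+1})\hat c_t\big]=c_t(a)-c_t(b).$$

Averaging over $S_m,S_{m+1}$ gives $\mathbb EY_m=f_m(a)-f_m(b)$.

Under the same conditioning, (9) shows that the mean of $Y_m$ has absolute value at most $6\|a-b\|$. Group the terms of (6) by the value of $i(t)$. There are at most $3L/h_m$ groups, each is bounded by $12h_m/L$, and nonadjacent groups are independent. The conditional variance is therefore at most

$$3\cdot\frac{3L}{h_m}\Big(\frac{12h_m}L\Big)^2=\frac{1296\,h_m}L\le648\big(\|a-b\|+1/\tau\big).$$

Adding the squared mean proves (3).

*3) Cost:* Let $(u_t)$ have length at most $P$, and put $u_t=u_T$ for $t>T$. The pair $(a_m,b_m)$ is independent of $S_m$, $S_{m+1}$ and the signs of trial $m$. Convexity and the symmetry of the signs give

$$\mathbb E\,c_t(x_t)-c_t(u_t)\le\sum_{m\ge0}w_m(t)\Big(\mathbb E\frac{c_t(a_m)+c_t(b_m)}2-c_t(u_t)\Big).$$

Sum over $t$. The terms with $m=0$ contribute at most $L$. For each $t$, at most one $m\ge1$ has $w_m(t)>0=o_m(t)$, so by (9) such terms contribute at most $T/M\le L$.

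In the remaining terms, replace $u_t$ by $v_m=u_{(m-1)L+1}$. For trial $m$, the error is at most $L$ times the length of $u$ in frames $m$ and $m+1$. The total error is thus at most $2LP$. The odd and even subsequences of $(v_m)$ each have length at most $P$. Writing $\mathrm{Reg}$ for the regret of the selector, we obtain

$$\beta_T(P)\le2L\cdot\mathrm{Reg}+2L(1+P). \tag{10}$$

If $\tau(1+P)\ge T$, then (7) is trivial. Otherwise $L\le6\ell\tau$, $nL\le7\ell T$ and $\tau(1+P)\le\sqrt{\tau(1+P)T}$. Apply Theorem 2 with $\delta=\max\{(P/T)^{1/3},1/M\}$. Then (10) yields

$$\beta_T(P)\le(N\ell)^{CK}\Big(T\delta+\sqrt{\tau T(1+PM^{1/K})}+\sqrt{TP/\delta}\Big).$$

Since $T\delta\le P^{1/3}T^{2/3}+\tau$ and $\sqrt{TP/\delta}\le P^{1/3}T^{2/3}$, (7) follows. ∎

### B. Proof of Theorem 2

We start from the exploration theorem of Bubeck and Eldan, with its explicit polynomial factors replaced by a common upper bound.

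**Lemma 1** ([8]). *Let $Q\subset\mathbb R^N$ be a convex body of diameter at most one, let $\phi:Q\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\epsilon\in(0,1]$. Put $A_0=(2N\log_2(2/\epsilon))^C$. There is a probability measure $\mu$ on $Q$ such that every convex $1$-Lipschitz $\Phi:Q\to\mathbb R$ with $\min\Phi<-\epsilon$ satisfies*

$$\mu\Big\{y:\ |\Phi(y)-\phi(y)|\ge\frac{\max\{\epsilon,\phi(y)\}}{A_0}\Big\}\ge\frac1{A_0}.$$

We need a form of this result that can be iterated. For $h>0$, define

$$\psi(e,h)\triangleq\frac{e^2}{h+|e|}.$$

This function is even and convex in $e$, increasing in $|e|$, and nonincreasing in $h$. It satisfies

$$|e|-h\le\psi(e,h)\le\min\{|e|,e^2/h\},\qquad\psi(2e,h)\le4\psi(e,h).$$

By convexity, it also satisfies $\psi(e+e',h)\le2\psi(e,h)+2\psi(e',h)$.

**Lemma 2.** *There is a number $A$ with $1\le A\le(N\ell)^C$ such that the following holds. Let $Q$ and $\phi$ be as in Lemma 1, and let $\gamma\ge1/M$. Let $\Phi$ be a random convex $1$-Lipschitz function on $Q$, defined on a finite probability space. Then*

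$$\mathbb E\,\psi(\min\Phi-\min\phi,\ \gamma+\min\phi)\le\gamma+A\sup_{y\in Q}\mathbb E\,\psi\big(\Phi(y)-\phi(y),\ \gamma+\phi(y)\big).$$

*Proof.* Write $D=\min\Phi-\min\phi$, $h=\gamma+\min\phi$, and $\Psi(y)=\psi(\Phi(y)-\phi(y),\gamma+\phi(y))$. Let $y^*$ minimize $\phi$. For $j=0,\dots,\ell$, let $\mu_j$ be the measure that Lemma 1 assigns to $\phi-\min\phi$ and $\epsilon=2^{-j}$. Let $A_0$ be the largest of the corresponding constants. None of these choices depends on $\Phi$. There are four cases.

- If $D\ge0$, then $\Phi(y^*)-\phi(y^*)\ge D$, so $\psi(D,h)\le\Psi(y^*)$.
- If $D<-2$, then $\Phi(y^*)-\phi(y^*)\le D+1\le D/2$, so $\psi(D,h)\le4\Psi(y^*)$.
- If $-\gamma\le D<0$, then $\psi(D,h)\le\gamma$.
- Otherwise, $2^{-j}<-D\le2^{1-j}$ for some $j\in\{0,\dots,\ell\}$.

In the last case, apply Lemma 1 to $\Phi-\min\phi$. On a set of $\mu_j$-measure at least $1/A_0$, we have $|\Phi(y)-\phi(y)|\ge z/A_0$, where $z=\max\{2^{-j},\phi(y)-\min\phi\}\ge|D|/2$. On this set,

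$$\Psi(y)\ge\psi(z/A_0,\ h+z)\ge\frac{\psi(z,h)}{2A_0^2}\ge\frac{\psi(D,h)}{8A_0^2}.$$

In all four cases, therefore,

$$\psi(D,h)\le\gamma+4\Psi(y^*)+8A_0^3\sum_{j=0}^{\ell}\int\Psi\,d\mu_j .$$

Take expectations and set $A=4+8A_0^3(\ell+1)$. ∎

The next lemma is the key step. Its hypothesis involves only deterministic pairs of points, and tests the information at level $k$ only at distances of order $r_k$. Its conclusion concerns a random point that depends on all levels.

**Lemma 3.** *Let $f$ be a random element of $\mathscr C$ on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$, where $\mathcal F_0$ is trivial. Let $r_1\ge1$ and $0<r_{k+1}\le r_k/2$. For $0\le k\le K$, let $v^k\in\mathscr X$ be $\mathcal F_k$-measurable, with $\|v^k-v^{k-1}\|\le r_k$ for $k\ge1$. Define*

$$F_k=\mathbb E[f\mid\mathcal F_k],\qquad\Delta_k=F_k-F_0,\qquad g=F_0-\min F_0 .$$

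*Suppose that $\gamma\ge1/M$ and that, for all $k\in[K]$ and all $a,b\in\mathscr X$ with $\|a-b\|\le4r_k$,*

$$\mathbb E\big(\Delta_k(a)-\Delta_k(b)\big)^2\le\gamma\big(\gamma+g(a)+g(b)\big). \tag{11}$$

*Then $\min F_0-\mathbb Ef(v^K)\le\Gamma\gamma$, where $\Gamma\triangleq(6A)^K$.*

*Proof.* Subtract the constant $\min F_0$ from $f$, so that $F_0=g$. For $x\in\mathscr X$, define

$$Q_k(x)=\{y\in\mathscr X:\|y-x\|\le r_k\},\qquad(\mathcal E_k\phi)(x)=\min_{Q_k(x)}\phi .$$

Each $Q_k(x)$ is a convex body of diameter at most one. The operator $\mathcal E_k$ preserves convexity, since it is a partial minimization. It also preserves the $1$-Lipschitz property, since any $y\in Q_k(x)$ enters $Q_k(x')$ after moving toward $x'$ by at most $\|x-x'\|$.

Define, backwards in $k$,

$$V_K=F_K,\quad V_{k-1}=\mathbb E[\mathcal E_kV_k\mid\mathcal F_{k-1}],\qquad g_K=g,\quad g_{k-1}=\mathcal E_kg_k .$$

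All these functions are convex and $1$-Lipschitz. Since $v^k\in Q_k(v^{k-1})$ and $v^{k-1}$ is $\mathcal F_{k-1}$-measurable,

$$\mathbb Ef(v^K)=\mathbb EV_K(v^K)\ge\mathbb EV_{K-1}(v^{K-1})\ge\dots\ge V_0(v^0). \tag{12}$$

Next we define deterministic maps $p_k:\mathscr X\to\mathscr X$. Let $p_K(x)=x$, and let $p_{k-1}(x)=p_k(y^*)$, where $y^*$ is a fixed minimizer of $g_k$ on $Q_k(x)$. Then $g_k=g\circ p_k$. Moreover, $\|p_k(x)-x\|\le\sum_{i>k}r_i\le r_k$ for $k\ge1$. Set

$$e_k(x)=V_k(x)-g_k(x)-\Delta_k(p_k(x)),\qquad\varepsilon_k=\sup_{x\in\mathscr X}\mathbb E\,\psi\big(e_k(x),\ \gamma+g_k(x)\big).$$

Clearly $\varepsilon_K=0$. We bound $\varepsilon_{k-1}$ in terms of $\varepsilon_k$.

Fix $x$, and let $Q=Q_k(x)$ and $p=p_{k-1}(x)$. The random function $\Phi=V_k-\Delta_k(p)$ is convex and $1$-Lipschitz. For $y\in Q$,

$$\Phi(y)-g_k(y)=e_k(y)+\big[\Delta_k(p_k(y))-\Delta_k(p)\big].$$

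Since $p=p_k(y^*)$ with $y^*\in Q$, we have $\|p_k(y)-p\|\le r_k+2r_k+r_k=4r_k$. Also $g(p)\le g(p_k(y))=g_k(y)$. By (11), the bracket has second moment at most $2\gamma(\gamma+g_k(y))$. Hence

$$\mathbb E\,\psi\big(\Phi(y)-g_k(y),\ \gamma+g_k(y)\big)\le2\varepsilon_k+4\gamma .$$

Lemma 2, applied with $\phi=g_k$ on $Q$, now gives

$$\mathbb E\,\psi\Big(\min_Q\Phi-g_{k-1}(x),\ \gamma+g_{k-1}(x)\Big)\le\gamma+A(2\varepsilon_k+4\gamma). \tag{13}$$

The point $p$ is deterministic, so $\mathbb E[\Delta_k(p)\mid\mathcal F_{k-1}]=\Delta_{k-1}(p)$. It follows that

$$\mathbb E\Big[\min_Q\Phi-g_{k-1}(x)\ \Big|\ \mathcal F_{k-1}\Big]=e_{k-1}(x).$$

By Jensen's inequality, $\varepsilon_{k-1}$ is at most the right side of (13). Thus $\varepsilon_{k-1}+\gamma\le6A(\varepsilon_k+\gamma)$, and so $\varepsilon_0+\gamma\le\Gamma\gamma$.

Finally, $\Delta_0\equiv0$, and $g_0\equiv0$ because $r_1\ge1$. Hence $e_0=V_0$, which is deterministic, and

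$$|V_0(v^0)|\le\psi(V_0(v^0),\gamma)+\gamma\le\Gamma\gamma .$$

Together with (12), this proves the lemma. ∎

We now prove Theorem 2 in four steps. Set

$$\theta=\tfrac12\delta^{1/K},\qquad\delta_k=\theta^k,\qquad r_k=2\delta_{k-1},\qquad\omega_k=5r_k+1/\tau,\qquad\zeta=\frac{\delta_K}{8M}.$$

*1) Reduction to a prior:* Restrict the selector to pairs from a finite $\zeta$-net of $\mathscr X$. There are then finitely many deterministic selectors. An *instance* consists of the functions, the laws and the sequence $(v_j)$, and the regret of a selector on an instance is bounded. By the minimax theorem, it suffices to construct, for every finitely supported prior on instances, a selector whose average regret satisfies the stated bound. Fix such a prior.

*2) Quantizing the benchmark:* For $k\in[K]$, fix a $(\delta_k/2)$-net of $\mathscr X$ with at most $(5/\delta_k)^N$ points. Let $v_1^k$ be a net point nearest to $v_1$. For $j>1$, keep $v_j^k=v_{j-1}^k$ if this point is within $\delta_k$ of $v_j$, and otherwise move to a net point nearest to $v_j$. Let $v_j^0=x_0$. Then

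$$\|v_j^k-v_j\|\le\delta_k,\qquad\|v_j^k-v_j^{k-1}\|\le r_k .$$

Between the start of one constant piece of $(v_j^k)_j$ and the start of the next, $(v_j)$ travels more than $\delta_k/2$. There are thus at most $1+2P/\delta_k$ pieces. Each is specified by a starting round and a net point.

Let $U_k$ denote the collection of sequences $(v_j^i)_j$ with $i\le k$. Since $n\le M$ and $\delta_K\ge2^{-K}/M$, its entropy satisfies

$$\mathrm{Ent}(U_k)\le CK^2N\ell\,(1+P/\delta_k).$$

Using $r_k/\delta_k=2/\theta\le4M^{1/K}$ and $\delta_K=2^{-K}\delta$, we obtain

$$\sum_{k=1}^K\omega_k\,\mathrm{Ent}(U_k)\le C\,2^KK^3N\ell\Big(1+PM^{1/K}+\frac P{\tau\delta}\Big). \tag{14}$$

*3) One round:* Consider round $j$, and take all probabilities under the posterior given the earlier pairs and observations. We use the notation of Lemma 3 with $f=f_j$, $v^k=v_j^k$, and $\mathcal F_k$ generated by $U_k$.

If two laws $p,q$ on a finite set of reals both have second moment at most $\Sigma$, the Cauchy–Schwarz inequality gives

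$$\Big(\sum_yy\,(p_y-q_y)\Big)^2\le\sum_yy^2\big(\sqrt{p_y}+\sqrt{q_y}\big)^2\cdot\sum_y\big(\sqrt{p_y}-\sqrt{q_y}\big)^2\le4\Sigma\,\mathrm{KL}(p\|q).$$

Apply this to the law of $Y$ given $U_k$ and to its marginal law, and average over $U_k$. For a fixed pair with $\|a-b\|\le5r_k$, (3) yields

$$\mathbb E\big(\Delta_k(a)-\Delta_k(b)\big)^2\le2800\,\omega_k\,I(U_k;Y). \tag{15}$$

Let $R=\min F_0-\mathbb Ef_j(v_j^K)$. The *greedy pair* consists of two copies of a net point nearest to a minimizer of $F_0$. If $R\le2\Gamma/M$, the selector plays the greedy pair. Its expected excess payment over $f_j(v_j^K)$ is then at most $R+\zeta\le3\Gamma/M$.

Otherwise, put $\gamma=R/(2\Gamma)>1/M$. The conclusion of Lemma 3 fails, so (11) fails for some $k$ and some $a,b$ with $\|a-b\|\le4r_k$. Let $G=\gamma+g(a)+g(b)$, and round $a,b$ to net points $a',b'$.

We have $\|a'-b'\|\le5r_k$. Since $\Delta_k$ is $2$-Lipschitz, rounding changes $\Delta_k(a)-\Delta_k(b)$ by at most $4\zeta\le\gamma/2\le\sqrt{\gamma G}/2$. By the triangle inequality in $L^2$,

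$$\mathbb E\big(\Delta_k(a')-\Delta_k(b')\big)^2\ge\gamma G/4. \tag{16}$$

The selector plays $(a',b')$ with probability $\gamma/G$, and the greedy pair otherwise. Its expected excess payment is at most $R+\zeta+\gamma/2\le3\Gamma\gamma$.

In either case, define the weighted information gain

$$\mathcal I_j\triangleq\sum_{k=1}^K\omega_k\,I\big(U_k;(a_j,b_j,Y_j)\big).$$

Given the history, the chosen pair is independent of the instance. In the second case, (15) and (16) therefore give

$$\mathcal I_j\ge\frac\gamma G\cdot\frac{\gamma G}{4\cdot2800}=\frac{\gamma^2}{11200}.$$

In both cases the expected excess payment is at most $3\Gamma/M+C\Gamma\sqrt{\mathcal I_j}$.

*4) Summation:* By the chain rule for mutual information, $\sum_j\mathbb E\,\mathcal I_j\le\sum_k\omega_k\mathrm{Ent}(U_k)$. Replacing $v_j^K$ by $v_j$ costs at most $\delta_K\le\delta$ per round. By the Cauchy–Schwarz inequality, the average regret is at most

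$$n\delta+3\Gamma+C\Gamma\sqrt{n\sum_k\omega_k\,\mathrm{Ent}(U_k)} .$$

The theorem follows from (14) and $\Gamma\le(N\ell)^{CK}$. ∎

### C. Proof of Theorem 3

We construct a random instance that is independent of the algorithm's coins. It then suffices to bound the expected excess cost of every deterministic algorithm. The parameters are integers $H\in[T]$ and $q\ge0$, and numbers $\eta,d\in(0,1/2]$.

*1) The instance:* Starting at time $1$, place as many complete *epochs* of $H$ rounds as possible, separated by gaps of $H$ rounds. The epochs cover at least $T/3$ rounds. Outside them the cost is zero.

Each epoch is generated independently, as follows. Number its rounds $t=0,\dots,H-1$, and let $i(t)$ be the largest $i\le q$ such that $2^i$ divides $t$. If $i(t)=q$, call $t$ a *root*. Otherwise its *parent* is $t'=t-2^{i(t)}$, and $i(t')>i(t)$.

Put $\rho_i=2^{(i-q)/4}/32$. Let the variables $\xi_t$ be independent, with density

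$$\varphi_\rho(z)=\frac1\rho\cos^2\Big(\frac{\pi z}{2\rho}\Big)\quad\text{on }[-\rho,\rho],\qquad\rho=\rho_{i(t)} .$$

Define $\nu_t=\xi_t$ at roots and $\nu_t=\nu_{t'}+\xi_t$ elsewhere. Then $|\nu_t|\le\sum_{i\le q}\rho_i<1/4$. Draw $u$ uniformly from the two points $u^\pm=\frac12\pm d$, and set

$$c_t(x)=\tfrac14+\nu_t+\eta\,|x-u| .$$

These costs belong to $\mathscr C$. The offline trajectory rests at $u$ during each epoch and travels during the gaps, at speed at most $2d/H$. If there is only one epoch, it does not move.

*2) Distinguishing the two points:* Fix an epoch and condition on everything before it. Observing the costs is equivalent to observing $c_t(x_t)$ at roots and $c_t(x_t)-c_{t'}(x_{t'})$ elsewhere. Given the earlier observations, each of these is a shifted copy of $\xi_t$.

Let $s_t$ be the difference between the shifts under $u^+$ and under $u^-$. The function $\eta(|x-u^+|-|x-u^-|)$ is bounded by $2\eta d$ and is $2\eta$-Lipschitz. Hence $|s_t|\le2\eta d$ at roots. Elsewhere, the ramp constraint gives $|s_t|\le2\eta\,2^{i(t)}/\tau$.

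Since $\int((\sqrt{\varphi_\rho})')^2=\pi^2/(4\rho^2)$, the Hellinger affinity of the two conditional densities is $1-\alpha_t$, where

$$\alpha_t\le\frac{\pi^2s_t^2}{8\rho_{i(t)}^2}\le1300\,s_t^2\,2^{(q-i(t))/2}.$$

There are $\lceil H/2^q\rceil$ roots, and at most $H/2^i$ rounds have $i(t)=i<q$. For every sequence of observations, therefore,

$$\sum_t\alpha_t\le5200\,\eta^2\Big(d^2\Big\lceil\frac H{2^q}\Big\rceil+\frac H{\tau^2}\sum_{0\le i<q}2^{(q+i)/2}\Big). \tag{17}$$

Suppose that the right side is at most $1/2$. Let $p^\pm$ be the joint densities of the observations under $u^\pm$. Let $\widetilde{\mathbb E}$ denote expectation for the process whose conditional densities are the normalized geometric means of those of $p^+$ and $p^-$. Then

$$\int\sqrt{p^+p^-}=\widetilde{\mathbb E}\prod_t(1-\alpha_t)\ge\frac12,\qquad\int\min\{p^+,p^-\}\ge\frac12\Big(\int\sqrt{p^+p^-}\Big)^2\ge\frac18 .$$

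Since $|x-u^+|+|x-u^-|\ge2d$ for all $x$, the expected excess cost in each round of the epoch is at least $\eta d/8$. The total expected excess cost is at least

$$T\eta d/24. \tag{18}$$

*3) The ramp term:* Take

$$d=\tfrac12,\qquad q=\lfloor\log_2\tau\rfloor,\qquad H=\min\{T,\lceil T/P\rceil\},\qquad\eta=\frac1{200\sqrt{1+H/\tau}},$$

with $H=T$ when $P=0$. Either there is one epoch, or the offline speed is at most $1/H\le P/T$.

We have $\tau/2<2^q\le\tau$ and $\sum_{i<q}2^{(q+i)/2}\le2.5\cdot2^q$. The right side of (17) is thus at most $1300\,\eta^2(1+12H/\tau)\le1/2$. Since $H\le1+2T/(1+P)$, the bound (18) is at least

$$\min\big\{T,\sqrt{\tau(1+P)T}\big\}/C .$$

*4) The remaining term:* Suppose that $T^{-1/2}\le P\le T$, and take

$$\eta=\tfrac12,\qquad q=0,\qquad H=\lceil(T/P)^{2/3}\rceil\le T,\qquad d=\frac1{60\sqrt H}.$$

Every round is now a root, so the ramp constraint of the algorithm is not used. The offline speed is at most $H^{-3/2}\le P/T$, and the right side of (17) equals $1300\,d^2H\le1/2$. The bound (18) is at least $P^{1/3}T^{2/3}/C$.

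If $P<T^{-1/2}$, then $P^{1/3}T^{2/3}\le\sqrt T$. If $P>T$, then step 3 already gives $T/C$. In all cases, the larger of the two bounds is at least $\mathcal R/C$. ∎
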